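# FINITE TIME STABILIZATION OF INFINITE CHAINS OF NONLINEAR OSCILLATORS WITH DRY FRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V\ge 0$ be a $\mathcal C^2$ spring potential such that $V'=o(V)$ for large $V$, and $V''>0$ wherever $V'\neq0$. We study the infinite system of differential inclusions
$$\ddot u_i+\operatorname{Sgn}(\dot u_i)\ni V'(u_{i+1}-u_i)-V'(u_i-u_{i-1}),\qquad i\in\mathbb Z .$$
The initial strains and velocities are assumed bounded, and the total energy may be infinite. We prove that the whole chain is at rest after a finite time that depends only on $V$ and on the bound. No condition on the limit state is needed. In particular, the stopping time of a ring or of a clamped chain is bounded independently of the number of masses. If an on-site potential $U\ge0$ with $U''>0$ is added and the displacements are bounded, each mass still stops, but the chain as a whole need not. On $\mathbb Z^d$ with $d\ge2$, even this weaker conclusion fails: the harmonic lattice has bounded motions in which infinitely many masses have positive velocity at all times.

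**Keywords:** Dry friction, differential inclusion, finite time convergence, infinite lattice, extended dissipative system.

## 1. Introduction and notation

We denote by $\operatorname{Sgn}$ the subdifferential of the absolute value, so that $\operatorname{Sgn}(0)=[-1,1]$. Adly, Attouch and Cabot (Adly et al., 2006) considered the oscillator
$$(S)\qquad \ddot x+\partial\Phi(\dot x)+\nabla f(x)\ni0$$
in $\mathbb R^n$, with $f$ smooth and bounded from below, under the dry friction condition $0\in\operatorname{int}\partial\Phi(0)$. They proved that each trajectory has a limit $x_\infty$, and that it reaches this limit in finite time if $-\nabla f(x_\infty)$ is interior to $\partial\Phi(0)$. They also raised the question of similar results for mechanical systems with infinitely many degrees of freedom.

We answer this question for infinite chains of masses and springs lying on a rough support:
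$$(S_\infty)\qquad \ddot u_i+\operatorname{Sgn}(\dot u_i)\ni F_i(u):=V'(u_{i+1}-u_i)-V'(u_i-u_{i-1})-U'(u_i),\qquad i\in\mathbb Z .$$
The masses and the friction threshold are normalized to $1$. We write $v_i=\dot u_i$ for the velocities and $r_i=u_{i+1}-u_i$ for the strains, and we call $V'(r_i)$ the tension of the $i$-th spring. The data are only assumed bounded. This is the setting in which one can ask whether the stopping time of a long chain depends on its length.

Both ingredients of the finite dimensional argument are then missing. The energy is infinite, so a mass could conceivably be kept in motion by waves arriving from ever farther away. Moreover, the limit forces may accumulate at the threshold $\pm1$ even when none of them equals it, so the boundary case cannot be set aside.

Let us recall the closest earlier work. Cabot (Cabot, 2008) analyzed the boundary case in $\mathbb R^n$ and gave conditions under which every trajectory stops. Finite chains with linear springs, which discretize the vibrating string, were studied in (Bamberger and Cabannes, 1981) and (Díaz and Millot, 2003). Their blocked states also serve as a model in granular statistical mechanics (Gradenigo et al., 2015). The Hilbert space results of (Adly and Attouch, 2021) and (Adly, 2026) concern finite energy and retain an interiority condition. For wave equations with dry friction, Baji, Cabot and Díaz (Baji et al., 2007) obtained alternatives between stopping and exponential convergence. Haraux (Haraux, 2026) showed that the string can stop only if its initial slope and velocity are bounded. To our knowledge, no stopping theorem was known for chains of infinite energy, even with linear springs.

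Our main result is Theorem 4. If $U=0$ and the springs satisfy the hypotheses stated in the abstract, then **every motion with bounded initial strains and velocities stops entirely, within a time determined by $V$ and the bound**. For power law springs this time is polynomial in the bound. We complement it as follows.

- Without any convexity, each mass travels a uniformly bounded distance and converges (Theorem 1 and Proposition 2).
- Under the hypotheses of the main result, with $V''$ bounded, each mass stops almost surely for stationary square integrable random data (Theorem 8).
- If $V$ is convex, $U''>0$ and the displacements are bounded, each mass stops (Theorem 9), although the stopping times may be unbounded along the chain (Theorem 10(ii)).
- In every dimension $d\ge2$, some bounded motions of the harmonic lattice contain masses that never stop (Theorem 10(i)).

The proof of the main result has three steps. A localized energy estimate bounds the path of each mass. Such estimates are classical for infinite systems, see (Lanford et al., 1977) and (Gallay and Slijepčević, 2001). Here the friction, being of degree one in the velocity, absorbs the energy flux outright. Convexity then shows that the remaining paths become small uniformly along the chain. At that stage the chain splits into blocks of bounded length. In each block all masses move in one direction, and the neighbours of the block can only hold it back. We show that the masses of such a block stop one after another at a definite rate.

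Section 2 presents the model and the existence theorem, whose proof is deferred to section 5. Section 3 contains the stabilization results and section 4 the counterexamples.

## 2. The infinite system $(S_\infty)$

### 2.1 Mechanical examples

We use the following assumptions.

$(\mathcal H_V-i)$ $V\in\mathcal C^2(\mathbb R)$, $V\ge0$, and $\sup\{|V'(r)|:V(r)\le h\}=o(h)$ as $h\to+\infty$.

$(\mathcal H_V-ii)$ $V''(r)>0$ whenever $V'(r)\ne0$.

$(\mathcal H_U)$ $U\in\mathcal C^2(\mathbb R)$ and $U\ge0$.

Assumption $(\mathcal H_V-ii)$ implies that $V$ is convex, but it allows an unloaded spring to have no stiffness. Both assumptions on $V$ hold for the *power law springs*, defined by $V(0)=0$ and
$$V'(r)=k_0r+k_1|r|^p\operatorname{sgn}(r)\qquad\text{or}\qquad V'(r)=-k\,\max(-r,0)^p,$$
where $p>1$, $k>0$, and $k_0,k_1\ge0$ are not both zero. The first family contains the harmonic chain, the quartic Fermi–Pasta–Ulam chain, and the hardening springs discussed in (Adly et al., 2006). The second, with $p=3/2$, describes a row of beads in Hertz contact.

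### 2.2 Global existence and uniqueness result

We say that the data are *bounded by $M$* if $|r_i(0)|\le M$ and $|v_i(0)|\le M$ for all $i$, and also $|u_i(0)|\le M$ when $U\not\equiv0$. A *solution* is a family of $\mathcal C^1$ functions $u_i$ with locally Lipschitz derivatives, satisfying $(S_\infty)$ almost everywhere, such that $\sup_i|v_i(t)|$ is locally bounded.

Along a solution, the energy density $e_i=\frac12v_i^2+V(r_i)+U(u_i)$ satisfies, almost everywhere,
$$\dot e_i=-|v_i|+V'(r_i)v_{i+1}-V'(r_{i-1})v_i. \tag{1}$$

**THEOREM 1 (EXISTENCE AND UNIFORM BOUNDS)** *Assume $(\mathcal H_V-i)$ and $(\mathcal H_U)$. For data bounded by $M$, the system $(S_\infty)$ has a unique solution on $[0,+\infty[$. There is $\Lambda=\Lambda(V,U,M)$ such that, for all $i$,*
$$\sup_{t\ge0}|v_i(t)|\le\Lambda,\qquad\int_0^\infty|v_i(t)|\,dt\le\Lambda .$$
*For $U=0$ and power law springs, $\Lambda$ is bounded by a polynomial in $M$.*

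The proof is given in section 5.

## 3. Finite time stabilization of chains

### 3.1 First asymptotic results

**PROPOSITION 2** *Under the hypotheses of Theorem 1, each $u_i(t)$ has a limit $u_i^\infty$, each $v_i(t)$ tends to $0$, and $F_i^\infty:=F_i(u^\infty)$ belongs to $[-1,1]$.*

*Proof.* Since $v_i$ is integrable, $u_i$ converges, and hence $F_i(u(t))\to F_i^\infty$. Thus $v_i$ is Lipschitz and integrable on $[0,+\infty[$, so it tends to $0$. As $|\dot v_i-F_i(u)|\le1$, the inequality $|F_i^\infty|>1$ would make $v_i$ unbounded. $\square$

From now on we assume $(\mathcal H_V-i)$, $(\mathcal H_U)$ and one of the following conditions.

**(F)** *Free chain:* $U=0$ and $(\mathcal H_V-ii)$ holds.

**(P)** *Pinned chain:* $V$ is convex and $U''>0$ on $\mathbb R$.

Each mass stays within $\Lambda$ of its initial position. All strains that occur below therefore lie in $[-\rho,\rho]$, where $\rho=M+2\Lambda$, and so do the displacements in case (P). Fix $B\ge\max(1,\Lambda)$ such that, on this interval:

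- $|V'|$, $V''$ and $U''$ are at most $B$;
- in case (F), $V''\ge1/B$ wherever $|V'|\ge1/8$;
- in case (P), $U''\ge1/B$.

In this section, $C$ denotes a quantity of the form $cB^c$, where the absolute constant $c$ may change from line to line. For the configurations under consideration,
$$|F_i(u)-F_i(u')|\le5B\max_{|j-i|\le1}|u_j-u_j'|. \tag{2}$$

Write $D_V(r,r')=V(r')-V(r)-V'(r)(r'-r)\ge0$, and define $D_U$ likewise. In case (F), for $r,r'\in[-\rho,\rho]$,
$$D_V(r,r')\ge(r'-r)^2/C\qquad\text{if } |V'(r)|\ge\tfrac14\text{ and }|r'-r|\le2B. \tag{3}$$
Indeed, $V''\ge1/B$ within distance $1/(8B)$ of $r$, and this covers at least a fraction $1/(16B^2)$ of the segment from $r$ to $r'$.

Let $\ell_i(t)=\int_t^\infty|v_i|$ be the distance that the mass $i$ still has to travel at time $t$.

**PROPOSITION 3 (UNIFORM CONVERGENCE)** *In cases (F) and (P), for data bounded by $M$,*
$$\sup_{i\in\mathbb Z}\ell_i(t)\le Ct^{-1/12}\qquad\text{for all }t\ge1 .$$

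*Proof.* By translation invariance, it suffices to prove $\ell_0(R^3)\le CR^{-1/4}$ for every integer $R\ge1$. Put $n=\lceil4B\rceil+1$. Since $\ell_0\le B$, we may assume $R\ge2n$.

*Step 1: a time at which a long segment is almost at equilibrium.* The function
$$q(s)=\sum_{|i|\le3R}\Big(|v_i(s)|+|v_i(s+1)|+\int_s^{s+1}|v_i|\Big)$$
has integral at most $21RB$ over $[0,+\infty[$. Fix $s\in[0,R^3]$ with $q(s)\le21B/R^2$. Integrating $(S_\infty)$ over $[s,s+1]$ and using (2), we get
$$|F_i(u(s))|\le1+C/R^2\qquad\text{for }|i|<3R. \tag{4}$$

Set $\ell_i=\ell_i(s)$, $d_i=u_i^\infty-u_i(s)$ and $\tau_i=V'(r_i(s))$. Let $\phi_i$ be the projection of $F_i(u(s))$ on $[-1,1]$, and define
$$D_i=D_V(r_i(s),r_i^\infty)+D_U(u_i(s),u_i^\infty),\qquad\chi_i=(\ell_i-\phi_id_i)+D_i .$$
Both terms of $\chi_i$ are nonnegative, because $|d_i|\le\ell_i$.

*Step 2: energy balance.* We claim that
$$\sum_{i=a}^b\chi_i\le2B(\ell_a+\ell_{b+1})+C/R\qquad\text{for }-3R<a\le b<3R. \tag{5}$$
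Summing (1) and integrating over $[s,+\infty[$ gives
$$\sum_{i=a}^b\ell_i\le\sum_{i=a}^b\big(e_i(s)-e_i(\infty)\big)+B(\ell_a+\ell_{b+1}).$$
By the definition of $D_i$ and a summation by parts,
$$\sum_{i=a}^b\big(e_i(s)-e_i(\infty)\big)=\sum_{i=a}^b\Big(\tfrac12v_i(s)^2+F_i(u(s))d_i-D_i\Big)+\tau_{a-1}d_a-\tau_bd_{b+1}.$$
The kinetic terms add up to at most $Bq(s)$. By (4), replacing $F_i(u(s))$ by $\phi_i$ changes the sum by at most $C/R$. This proves (5).

*Step 3: the $\chi_j$ control the paths.* Let $P_i=\sum_{|j-i|\le n}\chi_j$. We claim that
$$\ell_i\le C\big(P_i+\sqrt{P_i}\,\big). \tag{6}$$
In case (P), this follows from $\ell_i\le\chi_i+|d_i|$ and $d_i^2\le2BD_i$.

Consider case (F). If $|\phi_i|\le1/2$, then $\ell_i\le2\chi_i$. Suppose that $\phi_i>1/2$, the case $\phi_i<-1/2$ being symmetric. Then $\ell_i\le\chi_i+d_i^+$. Since $\tau_i-\tau_{i-1}>1/2$, either $\tau_i>1/4$ or $\tau_{i-1}<-1/4$.

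If $\tau_i>1/4$, let $j>i$ be the first index with $\phi_j\le1/2$. The tension increases by more than $1/2$ across each of the masses $i,\dots,j-1$. Hence $j-i\le4B$, and $\tau_l>1/4$ for $i\le l<j$. By (3), $|d_{l+1}-d_l|\le C\sqrt{\chi_l}$ for these $l$. Also $d_j^+\le2\chi_j$, because $\phi_j\le1/2$. Therefore
$$d_i^+\le2\chi_j+C\sum_{l=i}^{j-1}\sqrt{\chi_l},$$
which gives (6). If $\tau_{i-1}<-1/4$, take instead the last $j<i$ with $\phi_j\le1/2$. Then $\tau_l<-1/4$ for $j\le l<i$, and the same estimate holds.

*Step 4: conclusion.* By (5), $\sum_{|i|<3R}\chi_i\le C$. We can thus choose $a\in[-2R,-R]$ and $b+1\in[R,2R]$ with $P_a\le C/R$ and $P_{b+1}\le C/R$. By (6), $\ell_a+\ell_{b+1}\le CR^{-1/2}$. Applying (5) with these endpoints yields $P_0\le CR^{-1/2}$. Using (6) once more, we obtain $\ell_0(R^3)\le\ell_0(s)\le CR^{-1/4}$. $\square$

### 3.2 Case of the free chain

**THEOREM 4 (FINITE TIME STABILIZATION)** *Assume $U=0$ and $(\mathcal H_V-i,ii)$. For each $M$ there is $T=T(V,M)<+\infty$ such that every solution with data bounded by $M$ satisfies*
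$$u_i(t)=u_i^\infty\qquad\text{for all }i\in\mathbb Z\text{ and all }t\ge T.$$
*For power law springs, $T\le c\,(1+M)^c$ with $c$ depending only on $V$.*

The proof rests on two lemmas. The first says that the late motion of each mass is monotone.

**LEMMA 5** *In cases (F) and (P), suppose that $\ell_j(t_0)\le1/(20B)$ for $|j-i|\le1$. If $F_i^\infty\ge-1/2$, then $v_i\ge0$ on $[t_0+1,+\infty[$. If $F_i^\infty\le1/2$, then $v_i\le0$ on this interval.*

*Proof.* In the first case, (2) gives $F_i(u)\ge-3/4$ after time $t_0$. Hence $\dot v_i\ge1/4$ almost everywhere on $\{t\ge t_0:v_i(t)<0\}$. Suppose that $v_i(t)<0$ for some $t\ge t_0+1$. Following the motion backward, we find $v_i(t')<-(t-t')/4$ for all $t'\in[t_0,t]$. Then $\ell_i(t_0)\ge1/8$, a contradiction. The second case is symmetric. $\square$

In particular, a mass with $|F_i^\infty|\le1/2$ is at rest after time $t_0+1$.

Call *block* a maximal interval of indices on which $F_i^\infty>1/2$, or on which $F_i^\infty<-1/2$. In case (F), $F_i^\infty$ is the difference of two consecutive tensions, so a block has at most $4B$ elements. Let $\omega$ be the modulus of continuity of $V''$ on $[-\rho,\rho]$.

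**LEMMA 6 (STOPPING OF A BLOCK)** *In case (F), there is a constant $C$ with the following property. Let $I$ be a block and let $\delta+\omega(2\delta)\le1/C$. If $\ell_j(t_0)\le\delta$ for every $j$ within distance $2$ of $I$, then all masses of $I$ are at rest after time $t_0+C$.*

*Proof.* Changing $u$ into $-u$ and $V(r)$ into $V(-r)$ if necessary, assume $F_i^\infty>1/2$ on $I$. By Lemma 5, after time $t_0+1$ we have $v_i\ge0$ on $I$ and $v_i\le0$ at the two neighbours of $I$.

Say that $i\in I$ is *active* at time $t$ if $\ell_i(t)>0$. Take any time after $t_0+1$ at which some mass of $I$ is active, and use it as the origin of time. Let $J=\{a,\dots,b\}\subset I$ be a maximal interval of masses active at time $0$. We shall prove:

$(*)$ *If all masses of $J$ are still active at time $\Theta+1$, then $\Theta\le C$.*

Thus one more mass becomes inactive in each period of length $C$. Since $I$ has at most $4B$ elements, this proves the lemma.

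*Step 1: setting.* For $t\ge0$, the two neighbours of $J$ have nonpositive velocities. For $i\in J$, put
$$y_i=u_i^\infty-u_i\ge0,\qquad g_i=F_i(u)-1,$$
and set $y_i=0$ outside $J$. Each $y_i$ is nonincreasing, and almost everywhere
$$\dot v_i\ge g_i,\qquad\text{with equality where }v_i>0. \tag{7}$$
We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean structure of $\mathbb R^J$.

Call a spring *taut* if $|V'(r_i^\infty)|>1/4$. The limit tensions of the springs $a-1,\dots,b$ increase by steps larger than $1/2$, so at most one of these springs is not taut. Each mass of $J$ is therefore joined to the exterior of $J$ through taut springs only. Hence, for every $\zeta$ supported in $J$,
$$|\zeta|^2\le C\sum_{i\text{ taut}}(\zeta_{i+1}-\zeta_i)^2. \tag{8}$$
For a taut spring, $V''\ge1/B$ at all points of $[-\rho,\rho]$ within $2\delta$ of $r_i^\infty$, provided $2B\delta\le1/8$.

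Define $m_i(t)=1-F_i(u(t)+y(t))$. The configuration $u+y$ is constant in time on $J$ and nonincreasing at the neighbours of $J$. Since $V'$ is nondecreasing, $m_i$ is nondecreasing. The mean value formula gives
$$g_i=-m_i+(A(t)y)_i,\qquad(A(t)\zeta)_i=\kappa_{i-1}(t)(\zeta_i-\zeta_{i-1})-\kappa_i(t)(\zeta_{i+1}-\zeta_i), \tag{9}$$
where $0\le\kappa_i\le B$ and $|\kappa_i-V''(r_i^\infty)|\le\omega(2\delta)$.

Let $A_\infty$ be the symmetric matrix on $\mathbb R^J$ obtained by replacing $\kappa_i$ with $V''(r_i^\infty)$. By (8), $A_\infty\ge1/C$. Its off-diagonal entries are nonpositive, so its inverse has nonnegative entries. Let $z=A_\infty^{-1}(1,\dots,1)$. Then $1/(2B)\le z_i\le C$, the lower bound coming from $1=(A_\infty z)_i\le2Bz_i$. The hypothesis on $\omega(2\delta)$ ensures that $(A(t)z)_i\ge1/2$ on $J$.

Set $Y=\langle z,y\rangle$ and $\lambda=1/(2\max_i z_i)\ge1/C$. By (7) and (9),
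$$\ddot Y+\lambda Y\le\langle z,m\rangle\qquad\text{a.e.} \tag{10}$$
Put $t_1=2\pi/\sqrt\lambda\le C$. In proving $(*)$, we may assume $\Theta>t_1+1$.

*Step 2: $Y$ cannot fall by a large factor while all masses remain active.* We first show that
$$m_i(\Theta)\le(2B+2)\,y_i(\Theta)\qquad\text{for }i\in J. \tag{11}$$
Let $\mu=m_i(\Theta)-2By_i(\Theta)$. There is nothing to prove if $\mu\le0$, so let $\mu>0$. By (9) and monotonicity, $g_i\le-\mu$ on $[\Theta,+\infty[$. Since $i$ is active at time $\Theta+1$, there is $t>\Theta+1$ with $v_i(t)>0$. Following (7) backward, we get $v_i(t')\ge\mu(t-t')$ on $[\Theta,t]$. Hence $y_i(\Theta)\ge\mu/2$, which is (11).

As $m$ is nondecreasing, (10) and (11) give
$$\ddot Y+\lambda Y\le(2B+2)\,Y(\Theta)\qquad\text{a.e. on }[0,\Theta].$$
Multiply by $\psi(t)=1-\cos(\sqrt\lambda\,t)\ge0$ and integrate over $[0,t_1]$. Both $\psi$ and $\dot\psi$ vanish at the endpoints, and $\ddot\psi+\lambda\psi=\lambda$. We obtain $\lambda\int_0^{t_1}Y\le(2B+2)\,t_1Y(\Theta)$. Since $Y$ is nonincreasing,
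$$Y(t_1)\le C\,Y(\Theta). \tag{12}$$

*Step 3: $Y$ does fall.* Fix $s\ge1$. For $t\ge s$, let $\hat u(t)$ be equal to $u(t)$ on $J$ and to $u(s)$ elsewhere, and let
$$\Pi(t)=\sum_{i=a-1}^bV\big(\hat u_{i+1}(t)-\hat u_i(t)\big).$$
We have $F_i(u)\le F_i(\hat u)$ on $J$. Writing $v$ for $(v_i)_{i\in J}$, we deduce from (7) that
$$-\tfrac12|v(s)|^2=\int_s^\infty\langle g,v\rangle\le\Pi(s)-\Pi(\infty)-\sum_{i\in J}y_i(s).$$
By convexity, the lower bound on $V''$ for taut springs, and (8),
$$\Pi(\infty)-\Pi(s)\ge-\sum_{i\in J}F_i(u(s))\,y_i(s)+|y(s)|^2/C .$$
Thus $|y(s)|^2/C\le\frac12|v(s)|^2+\langle g(s),y(s)\rangle$. Since $y\ge0$, this implies
$$|y(s)|\le C\big(|v(s)|+|g(s)^+|\big). \tag{13}$$

Let $\nu=\sum_{i\in J}v_i$. The signs of the velocities give
$$\dot g_i=V''(r_i)(v_{i+1}-v_i)+V''(r_{i-1})(v_{i-1}-v_i)\le B\nu .$$
By (7), $\int_{s-1}^sg_i\le v_i(s)$. It follows that $g_i(s)\le v_i(s)+B\int_{s-1}^s\nu$. Inserting this in (13), we find
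$$Y(s)\le C\Big(\nu(s)+\int_{s-1}^s\nu\Big).$$
We integrate over $s\ge t_1+1$ and use $\int_{t_1}^\infty\nu=\sum_iy_i(t_1)\le2B\,Y(t_1)$. This gives
$$(\Theta-t_1-1)\,Y(\Theta)\le\int_{t_1+1}^\infty Y\le C\,Y(t_1). \tag{14}$$
Since $Y(\Theta)>0$, inequalities (12) and (14) imply $\Theta\le C$. This proves $(*)$. $\square$

*Proof of Theorem 4.* Fix $\delta\in\,]0,1/(20B)]$ satisfying the hypothesis of Lemma 6. It can be chosen in terms of $V$ and $M$ only. By Proposition 3, $\sup_i\ell_i(t_0)\le\delta$ for $t_0=(C/\delta)^{12}$. By Lemma 5, the masses outside the blocks are at rest after time $t_0+1$. By Lemma 6, those in the blocks are at rest after time $T=t_0+C$.

For power law springs, $\Lambda$ and $\rho$ are polynomially bounded in $M$. So is $B$, because $V''$ has a positive lower bound on $\{|V'|\ge1/8\}$. Moreover, $V''$ is Hölder continuous of exponent $\min(1,p-1)$ on $[-\rho,\rho]$, with a polynomially bounded constant. Hence $1/\delta$ and $T$ can be taken polynomial in $M$. $\square$

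The conclusion can fail for nonconvex springs. Let $V$ satisfy $(\mathcal H_V-i)$, with $V'(r)=-r/4$ on $[-2,2]$. Then $u_i(t)=(-1)^i(1-e^{-t})$ solves $(S_\infty)$ with $U=0$, and no mass stops.

### 3.3 Long chains and random data

**COROLLARY 7** *Assume $U=0$ and $(\mathcal H_V-i,ii)$. Consider $N\ge2$ masses forming a ring, or a chain with clamped ends $u_0=u_{N+1}=0$.*

*(i) If the data are bounded by $M$, the system is at rest after time $T(V,M)$, whatever the value of $N$.*

*(ii) Suppose that the springs are of power law type and that the data are random, with*
$$\mathbb P\big(|r_i(0)|+|v_i(0)|>x\big)\le c_1e^{-c_2x}$$
*for all $i$ and $x\ge0$. Then, with probability at least $1-1/N$, the system is at rest after time $c\,(1+\log N)^c$, where $c$ depends only on $V$, $c_1$ and $c_2$.*

*Proof.* (i) For a ring, extend the data periodically. For a clamped chain, take the odd $(2N+2)$-periodic extension. Translations and the map $(u_i)\mapsto(-u_{-i})$ preserve $(S_\infty)$ when $U=0$. By uniqueness, the solution keeps the symmetries of its data, so it restricts to the motion of the finite system. Theorem 4 applies.

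(ii) By a union bound, the data are bounded by a constant times $1+\log N$ with probability at least $1-1/N$. Apply (i) with the polynomial estimate of Theorem 4. $\square$

Thermal data on the infinite chain are almost surely unbounded. The next result covers them, at any temperature, when the stiffness is bounded.

**THEOREM 8** *Assume $U=0$, $(\mathcal H_V-i,ii)$, and that $V''$ is bounded. Let $(r_i(0),v_i(0))_{i\in\mathbb Z}$ be a stationary sequence of square integrable random variables. Almost surely, $(S_\infty)$ has a unique solution in the class where $\sup_ie^{-|i|}(|r_i|+|v_i|)$ is locally bounded in time, and each mass stops in finite time.*

*Proof.* By the Borel–Cantelli lemma, the data almost surely have finite weighted norm. Since $V'$ is globally Lipschitz, the Picard iteration of section 5 converges in this norm on every bounded time interval, and Gronwall's lemma gives uniqueness. The iteration commutes with translations, so the solution is stationary in $i$.

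With $K=\sup V''$, we have
$$|v_0(t)|\le|v_0(0)|+K\int_0^t(|r_0|+|r_{-1}|),\qquad|r_0(t)|\le|r_0(0)|+\int_0^t(|v_0|+|v_1|).$$
The same inequalities relate successive iterates. By induction and Fatou's lemma, the second moments of $r_0(t)$ and $v_0(t)$ are locally bounded in time.

We may therefore integrate (1) and take expectations. The flux terms cancel by stationarity, and we obtain $\mathbb E\,\ell_0(0)\le\mathbb E\,e_0(0)<+\infty$. Almost surely, then, every mass has a finite path, and the conclusions of Proposition 2 hold.

The limit tensions are identically distributed. Their absolute values thus have probability zero of tending to infinity along a half-line. Hence all blocks are almost surely finite.

Lemmas 5 and 6 involve only the masses within distance $2$ of the mass or block considered. We apply them with $\rho$, $B$, $\delta$ and $t_0$ chosen for these finitely many masses. This is possible because each $\ell_j(t)$ is finite and tends to $0$. $\square$

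### 3.4 Case of the pinned chain

With an on-site potential, a block may be infinite. The following statement remains true.

**THEOREM 9** *Assume $(\mathcal H_V-i)$ and $(\mathcal H_U)$, with $V$ convex and $U''>0$. For bounded initial displacements and velocities, each mass stops in finite time.*

*Proof.* Let $\Sigma$ be the set of masses that never stop, and suppose that it is not empty. If $|F_i^\infty|<1$, then for large times $|v_i|$ decreases at a fixed positive rate whenever it is nonzero, as in (Adly et al., 2006). Hence $|F_i^\infty|=1$ on $\Sigma$.

By symmetry, we may assume that $F_{i_0}^\infty=1$ for some $i_0\in\Sigma$. Let $I$ be the maximal interval, possibly infinite, containing $i_0$ and contained in $\{i\in\Sigma:F_i^\infty=1\}$. It has at most two neighbours. Each of them either stops or has $F_i^\infty=-1$.

Put $y_i=u_i^\infty-u_i$. By Proposition 3 and Lemma 5, there is a time after which $y_i>0$ on all of $I$ and $y_i\le0$ at its neighbours. For $i\in I$,
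$$\ddot y_i\le F_i^\infty-F_i(u)\le\kappa_i(y_{i+1}-y_i)+\kappa_{i-1}(y_{i-1}-y_i)-y_i/B,$$
with $0\le\kappa_i(t)\le B$. The inequality persists if $y$ is replaced by $0$ outside $I$.

Let $\varepsilon=1/(4B^2)$, let $z_i=(1+\varepsilon)^{-|i-i_0|}$ on $I$ and $z_i=0$ elsewhere, and set $Y=\sum_iz_iy_i$. On $I$ we have $z_{i\pm1}-z_i\le\varepsilon z_i$. A summation by parts gives
$$\ddot Y\le(2B\varepsilon-1/B)\,Y<0 .$$
So $Y$ is positive and concave on a half-line. This is impossible, because $Y(t)\to0$. $\square$

## 4. Motions that never stop

The last proof used the fact that an interval has finitely many neighbours. In $\mathbb Z^2$, a row has infinitely many. We show that they can stop one after another and keep the row moving forever. Below, $\Delta$ is the nearest neighbour Laplacian.

**THEOREM 10** *Let $\varepsilon>0$.*

*(i) For every $d\ge2$, the system*
$$\ddot u_x+\operatorname{Sgn}(\dot u_x)\ni(\Delta u)_x,\qquad x\in\mathbb Z^d,$$
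*has a solution in which infinitely many masses have positive velocity at every time $t\ge0$.*

*(ii) The pinned chain with $V(r)=r^2/2$ and $U(u)=u^2$ has a solution in which the mass $j\ge1$ stops exactly at time $j/2$.*

*In both cases there is a bounded equilibrium $u^\infty$ such that $|u_x(t)-u_x^\infty|\le\varepsilon$ and $|\dot u_x(t)|\le\varepsilon$ for all $x$ and $t$.*

*Proof.* We may assume $\varepsilon\le1/20$. In (i) it suffices to take $d=2$ and to extend the solution as a constant in the other coordinates. The two cases are treated together, with the following notation.

- Case (i): $A=-\Delta$ on $\mathbb Z^2$, $W=\{1,2,\dots\}\times\{0,1\}$ and $x_j=(j,1)$.
- Case (ii): $A=2-\Delta$ on $\mathbb Z$, $W=\{1,2,\dots\}$ and $x_j=j$.

In both cases the force is $-Au$, where $(Au)_x=4u_x-\sum_{x'\sim x}u_{x'}$. The first coordinate of a site is called its column.

Only the masses of $W$ will move. Their intended stopping times are $T_{x_j}=j/2$, and $T_x=+\infty$ for the other $x\in W$. The set $W_k=\{x\in W:T_x\ge k/2\}$ is connected for every $k\ge1$.

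*Step 1: elementary motions.* Let $\sigma(s)=\frac12\sin2s$. For $k\ge1$, define $w=w^k$ as follows. It vanishes outside $W$. For $x\in W$, it vanishes when $t\ge\min(T_x,k/2)$, and for smaller $t\ge0$ it satisfies
$$w_x(t)=\mathbf 1_{\{x=x_k\}}\,\sigma(k/2-t)+\int_t^{\min(T_x,k/2)}\sigma(t'-t)\sum_{x'\sim x}w_{x'}(t')\,dt'. \tag{15}$$
This Volterra equation is solved by its Neumann series. The functions $w_x$ are bounded and Lipschitz, uniformly in $x$, and
$$\ddot w_x+(Aw)_x=0\qquad\text{for }x\in W,\ t<T_x. \tag{16}$$
The left derivative of $w^k_{x_j}$ at time $j/2$ equals $-1$ if $j=k$, and $0$ otherwise. We need two positivity properties.

**(a)** *For $t\ge0$ with $k/2-1\le t<k/2$, we have $w^k\ge0$ everywhere, $w^k_x>0$ for $x\in W_k$, and $w^k_{x_k}(t)\ge\sigma(k/2-t)$.*

Indeed, $\sigma>0$ on $]0,1]$, so all terms of the series are nonnegative at these times. Strict positivity follows from the connectedness of $W_k$.

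**(b)** *For each $k$, all but finitely many $x$ satisfy $w_x^k\ge0$ on $[0,+\infty[$.*

By (a), we may assume $k>2$. Use the backward time $s=k/2-t\in[0,k/2]$. For $x\in W$ in a column beyond $k$, equation (15) reads $w_x=\sigma*\sum_{x'\sim x}w_{x'}$. Iterate this relation, stopping whenever a site of column $k$ is reached. Since $|\sigma^{*n}(s)|\le s^{2n-1}/(2n-1)!$, we obtain $w_x$ as a convergent sum of terms $\sigma^{*n}*h$. Here $h$ is one of the at most two functions $w_{x'}$ with $x'\in W$ in column $k$, and $n$ is at least the distance from $x$ to that column. By (a), $h>0$ on $]0,1]$. It suffices to show that $\sigma^{*n}*h\ge0$ on $[0,k/2]$ for large $n$.

Inverting the Laplace transform $(\zeta^2+4)^{-n}$ gives
$$\sigma^{*n}(s)=\sum_{m\ge0}(-4)^m\binom{n+m-1}{m}\frac{s^{2n+2m-1}}{(2n+2m-1)!}.$$
The ratio of consecutive terms is at most $s^2/n$ in absolute value. For $n\ge k^2$, the function $(2n-1)!\,\sigma^{*n}(s)$ therefore lies between $s^{2n-1}/2$ and $s^{2n-1}$. Hence $\sigma^{*n}*h\ge0$ on $[0,1]$, while for $1\le s\le k/2$,
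$$(2n-1)!\,(\sigma^{*n}*h)(s)\ge\tfrac12\big(s-\tfrac12\big)^{2n-1}\int_0^{1/2}h-(s-1)^{2n-1}\int_1^{k/2}|h| .$$
Since $(s-1)/(s-\frac12)\le1-1/k$, the right side is positive for large $n$, uniformly in $s$. This proves (b).

*Step 2: superposition.* We choose $\mu_1,\mu_2,\dots>0$ successively and set $v=\sum_k\mu_kw^k$. Let
$$\|w\|=\sup_x\big(\|w_x\|_{L^1}+\|w_x\|_{L^\infty}+\|\dot w_x\|_{L^\infty}\big),$$
so that $1\le\|w^k\|<+\infty$. With $\mu_0=\varepsilon$, our first requirement is
$$\mu_k\|w^k\|\le2^{-k-2}\mu_{k-1}. \tag{17}$$

On the time interval $\mathcal I_j=[(j-1)/2,\,j/2]$, put $\gamma^j=\mu_jw^j+\mu_{j+1}w^{j+1}$. By (a), $\gamma_x^j$ has a positive minimum on $\mathcal I_j$ when $x\in W_{j+1}$. For $x=x_j$, we have $\gamma_x^j(t)\ge\mu_j\sigma(j/2-t)$, while each $w_x^k$ is Lipschitz and vanishes at $j/2$. Thus, for fixed $j$, $k$ and $x\in W_j$, the function $|w_x^k|$ is bounded on $\mathcal I_j$ by a multiple of $\gamma_x^j$.

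Our second requirement is
$$\mu_kw_x^k\ge-2^{-k}\gamma_x^j\ \text{ on }\mathcal I_j,\qquad\text{for all }j\le k-2\text{ and }x\in W_j. \tag{18}$$
For a given $k$, these conditions involve only $\mu_1,\dots,\mu_k$. By (b), all but finitely many of them hold automatically. So they are all satisfied when $\mu_k$ is small enough.

The terms with $k<j$ vanish on $\mathcal I_j$. Therefore (18) gives $v_x\ge\frac34\gamma_x^j$ on $\mathcal I_j$ for $x\in W_j$. We conclude that, for $x\in W$,
$$v_x(t)>0\ \text{ if }t<T_x,\qquad v_x(t)=0\ \text{ if }t\ge T_x. \tag{19}$$

*Step 3: the equation of motion.* Let $y(t)=\int_t^\infty v$. By (17) and (19), the functions $v_x$ and $y_x$ take values in $[0,\varepsilon/4]$, and $y_x(j/2)\le\mu_j/4$.

By (16), $\dot v_x-(Ay)_x$ is constant on $[0,T_x[$ for $x\in W$. Call this constant $-\eta_x$. Letting $t$ increase to $T_x$, we find $\eta_x=0$ if $T_x=+\infty$, and
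$$\eta_{x_j}=\mu_j-\sum_{x'\sim x_j}y_{x'}(j/2)\in[0,\mu_j].$$

We now choose a bounded configuration $u^\infty$ such that
$$-Au^\infty=1-\eta\ \text{ on }W,\qquad-Au^\infty\in[-\tfrac34,1]\ \text{ outside }W. \tag{20}$$
In case (ii), $A$ is invertible on $\ell^\infty(\mathbb Z)$, and we take $u^\infty=-A^{-1}(1-\eta)$, with $\eta$ extended by $0$.

In case (i), start from the function equal to $-3/2$ on the rows $0$ and $1$, to $-1/2$ on the rows $-1$ and $2$, and to $0$ elsewhere. Its Laplacian equals $1$ on the rows $0$ and $1$, equals $-1/2$ on the rows $-2,-1,2,3$, and vanishes elsewhere. Subtracting $\eta_{x_j}$ from its value at $(j,2)$, for each $j\ge1$, produces (20).

In both cases $u^\infty$ is an equilibrium. Set $u=u^\infty-y$, so that $\dot u=v$. If $x\in W$ and $t<T_x$, then $\dot u_x>0$ and
$$\ddot u_x+1=(Ay)_x+1-\eta_x=-(Au)_x .$$
At all other sites and times, $v_x=y_x=0$ and
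$$-(Au)_x=-(Au^\infty)_x-\sum_{x'\sim x}y_{x'}\in[-1,1].$$
Thus $u$ solves the inclusion, and (19) gives the stated properties. $\square$

**REMARK 11** We do not claim that the exponent in Theorem 4 is optimal. A rigid translation gives the lower bound $T\ge M$. Our upper bound is not sharp enough to pass to the continuous string. We also do not know whether the conclusion of Theorem 8 holds on $\mathbb Z^d$, $d\ge2$, for thermal data. This would be a lattice counterpart of the genericity conjecture of (Adly et al., 2006).

## 5. Proof of the existence result

**Local solution.** For a continuous function $G$, the scalar inclusion $\dot v+\operatorname{Sgn}(v)\ni G$ has a unique locally Lipschitz solution with prescribed $v(0)$ (Brézis, 1973). If $\tilde v$ corresponds to $\tilde G$ and to the same initial value, monotonicity gives
$$|v(t)|\le|v(0)|+\int_0^t|G|,\qquad|v(t)-\tilde v(t)|\le\int_0^t|G-\tilde G| .$$

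To $v\in\mathcal C([0,t_*];\ell^\infty(\mathbb Z))$, associate the family of solutions with the prescribed initial velocities and with forces $G_i(t)=F_i\big(u(0)+\int_0^tv\big)$. These solutions are Lipschitz in time, uniformly in $i$. Since $V'$ and $U'$ are locally Lipschitz, this map is a contraction of the ball of radius $M+1$ when $t_*$ is small enough in terms of $M$. Its fixed point is a local solution. Uniqueness follows from the second inequality above and Gronwall's lemma.

**Estimates.** Let $e_*\ge1$ be a bound for all $e_i(0)$, depending only on $V$, $U$ and $M$. By $(\mathcal H_V-i)$, we can choose $h\ge3e_*$ such that
$$\sup\{|V'(r)|:V(r)\le h\}\le\frac{h}{12e_*}. \tag{21}$$
Put $\theta=3e_*/h\le1$. For fixed $j$, let $w_i=(1+\theta)^{-|i-j|}$. Then $\sum_iw_i\le3/\theta$ and $|w_{i-1}-w_i|\le\theta w_i$. By (1),
$$\frac d{dt}\sum_iw_ie_i=-\sum_iw_i|v_i|+\sum_i(w_{i-1}-w_i)V'(r_{i-1})v_i\le-\Big(1-\theta\sup_i|V'(r_i)|\Big)\sum_iw_i|v_i| .$$

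The function $\beta(t)=\theta\sup_i|V'(r_i(t))|$ is continuous, and $\beta(0)\le1/4$ by (21). As long as $\beta\le1/2$, integration gives, for every $j$,
$$e_j(t)+\frac12\int_0^t|v_j|\le\frac{3e_*}{\theta}=h. \tag{22}$$
In particular $V(r_j(t))\le h$ for all $j$, so $\beta(t)\le1/4$ by (21). Hence $\beta$ never reaches $1/2$, and (22) holds on the whole interval of existence.

**Conclusion.** By (22), the velocities and the path lengths are bounded by $\Lambda=2h$. At every time, the state is therefore bounded by $M+2\Lambda$ in the sense of section 2.2. The local construction can thus be repeated with a fixed time step, and the solution is global.

For $U=0$ and power law springs, $e_*$ is polynomially bounded in $M$, and $|V'|\le c\,(1+V)^{p/(p+1)}$. So (21) holds with $h$ equal to a constant times $e_*^{\,p+1}$, and $\Lambda$ is polynomially bounded in $M$. $\square$
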